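\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{From a Few Simultaneous Objectives to All:\\ Approximate Helly Theorems for Voting and Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ facilities from a finite set of locations in a metric space, where each of $n$ clients uses the nearest facility. Equivalently, we choose a committee of $k$ candidates in a spatial election. For $k=1$, some outcome approximates all the $l$-\emph{centrum} objectives at once, and with them every monotone symmetric norm of the client costs. For $k\ge2$ this can fail badly. We show that every such failure is witnessed by only $k$ objectives: if every $k$ centrum objectives have a simultaneous $\alpha$-approximation, then one outcome is a $295\alpha$-approximation for \emph{all} monotone symmetric norms. The constant does not depend on $k$, $n$, or the metric. For $k\geq 2$, testing only $k-1$ centrum objectives at a time gives no guarantee, even on a line. More generally, budgets on centrum objectives obey the ordinary, colorful, fractional and $(p,q)$ Helly theorems for convex sets in dimension $k-1$, up to the same factor in the budgets. Finally, for one facility in a Euclidean space of any dimension, we prove that some location is a $(1+\sqrt2)$-approximation for all monotone symmetric norms. This is tight, and equals the worst-case ratio for just two objectives.
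\end{abstract}

\section{Introduction}

People who have to make a joint decision rarely agree on how to measure its quality. Consider a region that will build $k$ clinics, with every resident using the nearest one. Some planners want a small average travel distance, some want a small maximum distance, and others care about the worst-served tenth of the population. The same disagreement occurs in spatial voting, when a committee of $k$ candidates is elected and each voter is represented by the closest member. When is there one outcome that is nearly optimal for all of these people? And when there is none, how many of them does it take to create the conflict?

More specifically, we are given $n$ clients $\C$ and a finite set of possible facility locations $\F$ in a metric space. The $l$-\emph{centrum} objective $c_l$ adds up the $l$ largest client costs, so $c_1$ is the maximum and $c_n$ is the sum. A set of objectives is \emph{$\alpha$-compatible} if one outcome is within a factor $\alpha$ of optimum for each of them. Han, Jerrett and Anshelevich \cite{HJA} studied how compatibility depends on the number of objectives when $k=1$. They proved that any two centrum objectives are $(1+\sqrt2)$-compatible, that three can require a factor approaching $(3+\sqrt5)/2$, and that any $q$ are $\beta_q$-compatible for a sequence $\beta_q$ increasing to $3$.

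No such guarantee exists for several facilities. Already for $k=2$, the maximum and the sum need not be compatible within any constant \cite{AS,GM}. Thus some instances have an outcome that is good for everyone and others do not, and the question becomes what distinguishes them. One might expect conflicts that only become visible when many objectives are considered together, with the number growing with the population. We show that this does not happen.

\subsection{Our Contributions}

Our main result (Theorem \ref{thm:helly} and Corollary \ref{cor:all}) holds for every metric space, every $k$ and every $\alpha\geq1$.
\begin{quote}
\emph{If every $k$ centrum objectives are $\alpha$-compatible, then all monotone symmetric norms of the client costs are $295\alpha$-compatible.}
\end{quote}
So the best simultaneous approximation ratio of each individual instance is determined, up to an absolute constant, by $k$ of its centrum objectives. For $k=1$ the hypothesis always holds, which explains why a single facility is special. We have not tried to optimize the constant, but the number $k$ is exact. For each $k\ge2$ there are instances on a line where every $k-1$ centrum objectives are $(1+\varepsilon)$-compatible and some $k$ are arbitrarily far from compatible (Proposition \ref{prop:tight}). It also matters which objectives are tested: within a family of ordered median objectives, a conflict can need exponentially many members (Proposition \ref{prop:ordered}).

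The result has the form of Helly's theorem, which says that finitely many convex sets in $\mathbb{R}^{k-1}$ have a common point if every $k$ of them do. In Section \ref{sec:most} we show that the analogy goes much further. Suppose that each person in a population names a centrum objective and a budget for it, and that $k$ independently sampled people can be satisfied together with probability $p$. Then one outcome comes within a factor $295$ of the budgets of at least a
\[
1-(1-p)^{1/k}
\]
fraction of the population. For $k\geq2$ this fraction is optimal, and it is exactly the optimal fraction for convex sets in $\mathbb{R}^{k-1}$. We also prove analogues of the colorful Helly theorem and of the $(p,q)$-theorem.

Finally, in Section \ref{sec:euclid} we return to a single facility in Euclidean space, the usual model of spatial voting. Here, in the worst case, all objectives cost no more than two. In any dimension and for any finite $\F$, some location is a $(1+\sqrt2)$-approximation for every monotone symmetric norm (Theorem \ref{thm:euclid}). The best earlier bound that we know of is $3$, and $1+\sqrt2$ is already needed for the maximum and the sum on a line.

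\subsection{Related Work}

Simultaneous approximation was developed as a notion of fairness by Kumar and Kleinberg \cite{KK} and by Goel and Meyerson \cite{GM}. For one facility, a factor of $3$ for all centrum objectives follows from \cite{GHK,GHS}; see also \cite{HJA}, which is our starting point. If the facility may be placed \emph{anywhere} in Euclidean space, the coordinate-wise median is a $3$-approximation for all monotone symmetric norms \cite{Has}, and a $2$-approximation in the plane \cite{CLW}. Those results do not apply to a prescribed set of candidates.

For several facilities, most earlier work avoids the impossibility by changing the problem. One can open $O(k\log n)$ facilities \cite{KK,GM,GMS}, or charge each client for the sum or the maximum of its distances to all the facilities \cite{HA}. The closest work in our own setting is by Chakrabarty and Swamy \cite{CS}. They round a linear program to approximate the best simultaneous ratio of a given instance within a constant. Our question is the structural one of how few objectives already force that ratio.

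For Helly-type theorems in geometry, see the survey \cite{ADS}. The colorful theorem is due to Lov\'asz (see \cite{Bar}), the optimal fractional theorem to Kalai \cite{Kal} and Eckhoff \cite{Eck}, and the $(p,q)$-theorem to Alon and Kleitman \cite{AK}. If each requirement simply asks for a facility inside a given ball, then the classical argument of Hochbaum and Shmoys \cite{HS} gives an approximate Helly theorem with $k+1$ requirements and factor $3$. A centrum budget is harder to handle, since it can be exceeded through many small losses in different places.

Our proof uses the greedy method of Mettu and Plaxton \cite{MP}, in a form close to the simplification by Dupr\'e la Tour and Saulpic \cite{DS}. Values of balls, available balls, the descent through smaller balls, and charging to balls far from an optimal solution all come from these papers. What we add is that each step may serve a different objective, together with an exchange argument showing that the objectives served form a certificate on their own. Pulyassary and Swamy \cite{PS} also serve one violated centrum objective in each step, in the opposite order, in a sampling algorithm that opens $O(k)$ facilities. Our Euclidean result uses Ptolemy's inequality, which Ma and Peng \cite{MaP} recently applied to strategyproofness in facility location.

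\section{Preliminaries and Notation}

Let $d$ be the metric. Several clients may share a point. A \emph{solution} is a nonempty set $S\subseteq\F$ with $|S|\le k$. The cost of client $j$ is $d(j,S)=\min_{s\in S}d(j,s)$, and for $1\le l\le n$ we let $c_l(S)$ be the sum of the $l$ largest costs.

A \emph{symmetric objective} is a function $\varphi(S)=\|(d(j,S))_{j\in\C}\|$, where the norm is monotone on nonnegative vectors and invariant under permuting coordinates. Examples are the centrum objectives, the $L_p$ norms, and the \emph{ordered median} objectives, which are the nonzero nonnegative combinations of centrum objectives. Let $\opt(\varphi)$ be the minimum of $\varphi$ over all solutions. A set of objectives is \emph{$\alpha$-compatible} if some solution $S$ has $\varphi(S)\le\alpha\opt(\varphi)$ for each $\varphi$ in the set. We use the following standard consequence of majorization; see \cite{GM} or \cite[Theorem 2.4]{PS}.

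\begin{lemma}\label{lem:fan}
If $c_l(S)\le\alpha\, c_l(S')$ for every $l$, then $\varphi(S)\le\alpha\,\varphi(S')$ for every symmetric objective $\varphi$. In particular, an $\alpha$-approximation for all centrum objectives is an $\alpha$-approximation for all symmetric objectives.
\end{lemma}

It will be useful to let each objective have its own budget. A \emph{demand} is a pair $D=(l,B)$ with $1\le l\le n$ and $B>0$. A set $S$ \emph{meets} $D$ if $c_l(S)\le B$. It \emph{nearly meets} $D$ if $c_l(S)\le295B$, and it \emph{violates} $D$ if $c_l(S)>295B$. Demands are \emph{consistent} if one solution meets all of them. Note that a demand violated by $S$ is also violated by every nonempty subset of $S$. When we speak of $k$ demands or $k$ objectives, they need not be distinct unless we say so.

\section{Simultaneously Approximating All Objectives}\label{sec:all}

We first consider an arbitrary metric and an arbitrary number of facilities. Our goal is the following result.

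\begin{theorem}\label{thm:helly}
Let $\D$ be a finite set of demands. If every $k$ demands in $\D$ are consistent, then some solution nearly meets all the demands in $\D$.
\end{theorem}

\begin{corollary}\label{cor:all}
If every $k$ centrum objectives are $\alpha$-compatible, then the set of all symmetric objectives is $295\alpha$-compatible.
\end{corollary}

\begin{proof}
If $\opt(c_l)=0$ for some $l$, then some solution gives every client cost $0$, and we are done. Otherwise, apply Theorem \ref{thm:helly} to the demands $(l,\alpha\opt(c_l))$ for $1\le l\le n$, and then apply Lemma \ref{lem:fan}.
\end{proof}

To prove Theorem \ref{thm:helly}, we will open facilities one at a time. The first is chosen without looking at any demand, and each later one is chosen in response to a single demand.

Throughout this construction, a \emph{radius} is a number $4^z$ with $z\in\mathbb{Z}$. A \emph{ball} is a pair $(x,r)$, where $x\in\F$ and $r$ is a radius. It contains the clients $j$ with $d(j,x)\le r$, and its \emph{value} is
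\[
\val(x,r)=r\cdot|\{j\in\C:d(j,x)\le r\}|.
\]
The ball is \emph{available for $S$} if $d(x,S)>22r$. It is \emph{near} a location $o$ if $d(x,o)\le3r$. The \emph{scale} $\tau(D)$ of a demand $D=(l,B)$ is the smallest radius that is at least $B/l$, so that
\begin{equation}\label{eq:scale}
B\le l\,\tau(D)<4B.
\end{equation}

The \emph{descent} from a \emph{starting ball} $(x_0,r_0)$ is the following sequence of balls. Given $(x_t,r_t)$, put $r_{t+1}=r_t/4$, and let $x_{t+1}$ maximize $\val(y,r_{t+1})$ over all $y\in\F$ with $d(x_t,y)\le2r_t$. Here and below, ties are broken by a fixed rule. Since $\F$ is finite, the centers $x_t$ are eventually equal to one location $s$, the \emph{endpoint} of the descent. Summing a geometric series gives, for $t\le u$,
\begin{equation}\label{eq:move}
d(x_t,x_u)+2r_u\le\tfrac83r_t\qquad\text{and}\qquad d(x_t,s)\le\tfrac83r_t.
\end{equation}

Given demands $D_1,D_2,\dots$, we build sets $S_1\subseteq S_2\subseteq\cdots$ as follows.
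\begin{itemize}
\item \emph{Step $1$.} Descend from a fixed ball whose radius is at least the diameter of $\F$. Let $s_1$ be the endpoint, and put $S_1=\{s_1\}$.
\item \emph{Step $i+1$.} Among the finitely many balls of radius at least $\tau(D_i)$ that are available for $S_i$, choose one of largest value and descend from it. Let $s_{i+1}$ be the endpoint, and put $S_{i+1}=S_i\cup\{s_{i+1}\}$. If there is no such ball, the step is skipped and $S_{i+1}=S_i$.
\end{itemize}
The set $S_i$ has at most $i$ facilities and depends only on $D_1,\dots,D_{i-1}$. We denote it by $G(D_1,\dots,D_{i-1})$. Call a sequence of demands $D_1,\dots,D_k$ an \emph{obstruction} if $\tau(D_1)\ge\dots\ge\tau(D_k)$ and $G(D_1,\dots,D_{i-1})$ violates $D_i$ for each $1\le i\le k$. All of our Helly theorems follow from the next statement.

\begin{theorem}\label{thm:obs}
The $k$ demands in an obstruction are not consistent.
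\end{theorem}

In other words, if the greedy procedure fails $k$ times in a row in this way, then no solution meets the demands on which it failed. We will prove the contrapositive, beginning with some notation and four lemmas.

Fix demands $D_i=(l_i,B_i)$, $1\le i\le k$, with scales $\tau_1\ge\dots\ge\tau_k$, and a solution $O$ that meets all of them. Put $\tau_{k+1}=\tau_k$, and run steps $1,\dots,k+1$. For a step $a$ that is not skipped, its \emph{exit ball} is the first ball $(x,r)$ of its descent with $d(x,O)>2r$. Let $\rho_a$ and $e_a$ be the radius and the value of this ball. If there is no exit ball, or the step is skipped, put $\rho_a=e_a=0$.

\begin{lemma}\label{lem:contain}
If $(x,r)$ is near $o\in\F$ and $r'>r$ is a radius, then $\val(x,r)\le\val(o,r')$.
\end{lemma}

\begin{proof}
Every client in $(x,r)$ is within distance $4r\le r'$ of $o$.
\end{proof}

The next lemma says that $O$ has to pay for the exit balls.

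\begin{lemma}\label{lem:pack}
For each $i\le k$, we have $\sum_{a:\rho_a\ge\tau_i}e_a\le\frac43B_i$.
\end{lemma}

\begin{proof}
If a ball $(x_t,r_t)$ of a descent is available for $S$, then so is the next one, since $d(x_{t+1},S)>20r_t>22r_{t+1}$. Now suppose that steps $a<b$ have exit balls $(x,r)$ and $(x',r)$ of the same radius. The second is available for $S_{b-1}$, which contains $s_a$. By \eqref{eq:move},
\[
d(x,x')\ge d(x',s_a)-d(x,s_a)>22r-\tfrac83r>2r.
\]
Hence each client lies in at most one exit ball of each radius.

A client $j$ in an exit ball of radius $r$ has $d(j,O)>r$. Its contribution to the sum in the lemma is therefore at most the sum of all radii $r$ with $\tau_i\le r<d(j,O)$. This is at most $\frac43d(j,O)$, and it is zero unless $d(j,O)>\tau_i$. Since $c_{l_i}(O)\le B_i\le l_i\tau_i$, fewer than $l_i$ clients have $d(j,O)>\tau_i$. Their total distance to $O$ is thus at most $B_i$, as desired.
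\end{proof}

We next show that a descent which starts close to $O$ leaves little value to be found near one of the facilities of $O$.

\begin{lemma}\label{lem:descent}
Suppose that step $a$ is not skipped and that its starting ball is not its exit ball. Then the starting ball is near some $o\in O$ with the following property: every ball near $o$ that is available for $S_a$ has radius less than $\rho_a$ and value at most $e_a$.
\end{lemma}

\begin{proof}
First suppose that there is no exit ball. Then $d(x_t,O)\le2r_t$ for all $t$, so $s_a\in O$. Take $o=s_a$. The starting ball is near $o$ by \eqref{eq:move}, and no ball near $o$ is available for $S_a$.

Otherwise the exit ball is $(x_{u+1},r_{u+1})$ for some $u\ge0$, and $r_u=4\rho_a$. Since the exit did not occur earlier, some $o\in O$ has $d(x_u,o)\le2r_u$. By \eqref{eq:move}, the starting ball is near $o$, and
\[
d(o,s_a)\le2r_u+\tfrac83r_u\le19\rho_a.
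\]
The location $o$ was eligible when $x_{u+1}$ was chosen, so $\val(o,\rho_a)\le e_a$. Now let $(x,r)$ be near $o$. If $r\ge\rho_a$, then $d(x,s_a)\le3r+19\rho_a\le22r$, and the ball is not available for $S_a$. If $r<\rho_a$, then Lemma \ref{lem:contain} gives $\val(x,r)\le\val(o,\rho_a)\le e_a$.
\end{proof}

Say that step $a$ \emph{pays for} $o\in O$ \emph{at time $i$} if every ball $(x,r)$ that is near $o$ and available for $S_i$ satisfies
\begin{equation}\label{eq:pay}
\val(x,r)\le e_a\qquad\text{and}\qquad\min(r,\tau_i)\le\rho_a.
\end{equation}
Once this holds it holds at all later times, because $S_i$ grows and $\tau_i$ does not increase. The second condition in \eqref{eq:pay} will ensure that we only charge exit balls that are counted in Lemma \ref{lem:pack}. The following exchange argument is the main step of the proof.

\begin{lemma}\label{lem:match}
There are a time $i\le k$ and an injective map $\pi:\{1,\dots,i\}\to O$ such that
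\begin{enumerate}
\item each step $a\le i$ pays for $\pi(a)$ at time $i$, and
\item each $o\in O$ with $d(o,S_i)>22\tau_i$ is in the image of $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The starting ball of step $1$ is not its exit ball, so Lemma \ref{lem:descent} gives a map with property 1 at time $1$. Suppose that at some time $i\le k$ we have an injective map with property 1 but not property 2. We will construct an injective map with property 1 at time $i+1$. Since $|O|\le k$, no such map exists at time $k+1$, and so this will prove the lemma.

As property 2 fails, there is some $o^*\in O$ outside the image of $\pi$ for which $(o^*,\tau_i)$ is available for $S_i$. Therefore step $i+1$ is not skipped. Let $(x_0,r_0)$ be its starting ball and let $v$ be its value. Note that $r_0\ge\tau_i$.

Every ball near $o^*$ that is available for $S_i$ has value at most $v$. For radius at least $\tau_i$, this holds by the choice of the starting ball. For smaller radius, Lemma \ref{lem:contain} bounds the value by $\val(o^*,\tau_i)\le v$. It follows that
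\begin{equation}\label{eq:spare}
\text{any step $a$ with $e_a\ge v$ and $\rho_a\ge\tau_i$ pays for $o^*$ at time $i+1$.}
\end{equation}

If $(x_0,r_0)$ is the exit ball of step $i+1$, then \eqref{eq:spare} applies with $a=i+1$, and we set $\pi(i+1)=o^*$.

Otherwise, let $o$ be given by Lemma \ref{lem:descent}. Step $i+1$ pays for $o$ at time $i+1$, and we set $\pi(i+1)=o$. If $o$ was not already in the image of $\pi$, we are done. So suppose that $o=\pi(a)$ for some $a\le i$. The ball $(x_0,r_0)$ is near $o$ and available for $S_i$, and step $a$ pays for $o$ at time $i$. Hence \eqref{eq:pay} gives $e_a\ge v$ and $\rho_a\ge\min(r_0,\tau_i)=\tau_i$. By \eqref{eq:spare} we may reassign $\pi(a)=o^*$, which makes the map injective again.
\end{proof}

With these lemmas in hand, we can prove the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Let $i$ and $\pi$ be as in Lemma \ref{lem:match}. We show that $S_i$ nearly meets $D_i$, so that $D_1,\dots,D_k$ is not an obstruction.

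Call $o\in O$ \emph{remote} if $d(o,S_i)>22\tau_i$. For remote $o$, let $r_o$ be the largest radius for which $(o,r_o)$ is available for $S_i$. Then $r_o\ge\tau_i$ and $d(o,S_i)\le88r_o$. Moreover $o=\pi(a)$ for some step $a$, and \eqref{eq:pay} gives $\val(o,r_o)\le e_a$ and $\rho_a\ge\tau_i$. Different remote facilities correspond to different steps, so Lemma \ref{lem:pack} gives
\[
\sum_{o\text{ remote}}\val(o,r_o)\le\tfrac43B_i.
\]
Now consider a client $j$, and let $o$ be its closest facility in $O$. By the triangle inequality,
\[
d(j,S_i)\le
\begin{cases}
d(j,O)+22\tau_i&\text{if $o$ is not remote,}\\
89\,d(j,O)&\text{if $o$ is remote and $d(j,o)>r_o$,}\\
d(j,O)+88r_o&\text{if $o$ is remote and $d(j,o)\le r_o$.}
\end{cases}
\]
For each remote $o$, the terms $88r_o$ from the third case add up to at most $88\val(o,r_o)$. Summing over the $l_i$ clients farthest from $S_i$ and using \eqref{eq:scale}, we obtain
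\[
c_{l_i}(S_i)\le89\,c_{l_i}(O)+22\,l_i\tau_i+88\cdot\tfrac43B_i
\le\left(89+88+\tfrac{352}{3}\right)B_i<295B_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:helly}]
Suppose that every solution violates some demand in $\D$. For $i=1,\dots,k$, the set $G(D_1,\dots,D_{i-1})$ is a solution; let $D_i\in\D$ have the largest scale among the demands that it violates. The set of violated demands can only shrink as $i$ grows, so the scales do not increase. Thus $D_1,\dots,D_k$ is an obstruction. By Theorem \ref{thm:obs} these demands are not consistent, which is a contradiction.
\end{proof}

Note that the proof is constructive: it produces either the solution or $k$ inconsistent demands.

We now show that the number $k$ cannot be reduced. All of our lower bounds for $k\ge2$ use the following instance on the real line, which we call a \emph{ladder}. Its parameters are $\varepsilon\in(0,1]$ and integers $m\ge1$ and $M\ge2$. Fix an integer $R\ge2M/\varepsilon$. There are groups $g=1,\dots,2m$, and group $g$ has $R^{2g}$ clients. They are located at $(M+1)R^{-g}$ if $g$ is odd, and at $-R^{-g}$ if $g$ is even. The possible facility locations are $0$ and the points $f_g=MR^{-g}$ for odd $g$.

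A client in an odd group $g$ is at distance $R^{-g}$ from $f_g$. It is at distance at least $MR^{-g}$ from every other location, since these lie in $[0,R^{-g}]$ or in $[(2M+1)R^{-g},\infty)$. A client in an even group is closest to $0$. So every client in group $g$ is at distance $R^{-g}$ from $\F$, and we call this its \emph{base cost}. Let $b_l$ be the sum of the $l$ largest base costs, and let $n_g$ be the number of clients in groups $1,\dots,g$, with $n_0=0$. Then
\[
b_l\le\opt(c_l)\qquad\text{and}\qquad R^g\le b_{n_g}=R+\dots+R^g\le2R^g.
\]

\begin{lemma}\label{lem:ladder}
Let $S$ be a solution in a ladder.
\begin{enumerate}
\item Let $n_{g-1}<l\le n_g$, and let $h$ be whichever of $g-1$ and $g$ is odd. If $0,f_h\in S$, then $c_l(S)\le(1+\varepsilon)b_l$. In particular, if $g$ is odd and $0,f_g\in S$, then $c_{n_g}(S)\le4R^g$.
\item There are at most $k-1$ odd indices $g$ with $c_{n_g}(S)<MR^g$.
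\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, the clients in groups $g-1$ and $g$ pay their base costs, and every other client pays at most $M+1$ times its base cost. The clients in groups after $g$ therefore pay at most $R^{-g}$, which is the $l$th largest base cost. So $c_l(S)-b_l$ is at most the total excess cost of groups $1,\dots,g-2$. This excess is zero if $g\le2$. Otherwise it is at most $2MR^{g-2}\le\varepsilon R^{g-1}\le\varepsilon b_l$.

For the second part, if $g$ is odd and $f_g\notin S$, then group $g$ alone gives $c_{n_g}(S)\ge MR^g$. So if there were $k$ indices as in the statement, $S$ would consist exactly of their locations $f_g$. Let $g$ be the largest of these indices. Every client in group $g+1$ then pays at least $MR^{-g}$. Counting $R^{2g}$ of these clients gives $c_{n_g}(S)\ge MR^g$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:tight}
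For every $k\ge2$, $\varepsilon\in(0,1]$ and $\lambda\ge1$, there is an instance on the line in which every $k-1$ centrum objectives are $(1+\varepsilon)$-compatible, but some $k$ centrum objectives are not $\lambda$-compatible.
\end{proposition}

\begin{proof}
Take a ladder with $m=k$ and $M>4\lambda$. Given $k-1$ centrum objectives, open $0$ and the location $f_h$ that the first part of Lemma \ref{lem:ladder} specifies for each of them. This solution is a $(1+\varepsilon)$-approximation for all of them. On the other hand, by both parts of the lemma, every solution $S$ has $c_{n_g}(S)\ge MR^g>\lambda\opt(c_{n_g})$ for at least one of the $k$ odd indices $g$.
\end{proof}

One may wonder whether Theorem \ref{thm:helly} holds for budgets on arbitrary symmetric objectives. It does not, even for sums of centrum objectives.

\begin{proposition}\label{prop:ordered}
For every $\lambda\ge1$ there is a $\delta>0$ with the following property. For all large $k$, some instance on the line has a family of ordered median objectives that is not $\lambda$-compatible, although every subfamily of size at most $2^{\delta k}$ is $8$-compatible.
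\end{proposition}

\begin{proof}
Fix an integer $M>4\lambda$ and let $k\ge6M^2$. Put $s=\lfloor k/(6M^2)\rfloor$ and $t=Ms\le k-1$. Take a ladder with $m=k-1+t$ and $\varepsilon=1$. For every set $I$ of $t$ odd indices, define
\[
\varphi_I(S)=\sum_{g\in I}R^{-g}c_{n_g}(S).
\]
The base costs and Lemma \ref{lem:ladder} give $t\le\opt(\varphi_I)\le4t$. By the second part of that lemma, every solution $S$ has $\varphi_I(S)\ge Mt$ for some $I$. So the family is not $\lambda$-compatible.

Now choose a uniformly random set $U$ of $t$ odd indices, and let $S$ consist of $0$ and the $k-1$ locations $f_g$ with $g\notin U$. Then $c_{n_g}(S)\le4R^g$ for odd $g\notin U$, and $c_{n_g}(S)\le(M+1)b_{n_g}\le4MR^g$ for $g\in U$. Hence $\varphi_I(S)\le4t+4M|I\cap U|$, which is at most $8\opt(\varphi_I)$ if $|I\cap U|<s$. For each $I$,
\[
\Pr[|I\cap U|\ge s]\le\binom ts\left(\frac tm\right)^s\le\left(\frac{eM^2s}{m}\right)^s\le\left(\frac e6\right)^s<2^{-s}.
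\]
By a union bound, any $2^s$ objectives in the family are $8$-compatible. We can take $\delta=1/(12M^2)$.
\end{proof}

\section{Simultaneously Approximating Partly Compatible Objectives}\label{sec:most}

Theorem \ref{thm:helly} assumes that \emph{every} $k$ demands are consistent. We now ask what can be achieved when only some groups of $k$ demands are. Theorem \ref{thm:obs} gives three answers, which correspond to the colorful, fractional and $(p,q)$ versions of Helly's theorem.

\begin{theorem}\label{thm:color}
Let $\D_1,\dots,\D_k$ be nonempty finite sets of demands. If every choice of one demand from each set is consistent, then some solution nearly meets all the demands in one of the sets.
\end{theorem}

\begin{theorem}\label{thm:frac}
Consider a nonempty finite list of demands, possibly with repetitions. Suppose that $k$ entries drawn independently and uniformly from the list are consistent with probability at least $p$. Then some solution nearly meets at least a $1-(1-p)^{1/k}$ fraction of the entries.
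\end{theorem}

\begin{theorem}\label{thm:pq}
Let $q\ge k$, and let $\D$ be a finite set of demands, each of which is met by some solution. Suppose that among any $q$ distinct demands in $\D$, some $k$ distinct ones are consistent. Then there is a set of at most $q-1+\sum_{i=0}^{k-1}\binom{q-1}{i}$ solutions such that every demand in $\D$ is nearly met by one of them.
\end{theorem}

Note that Theorem \ref{thm:frac} satisfies a positive fraction of the population for every $p>0$, and that the bound in Theorem \ref{thm:pq} does not depend on the number of clients or demands. Each proof constructs obstructions in a different way.

\begin{proof}[Proof of Theorem \ref{thm:color}]
Suppose that every solution violates a demand in each of the sets. For $i=1,\dots,k$, consider the demands that are violated by $G(D_1,\dots,D_{i-1})$ and belong to a set not yet used. Let $D_i$ be one of largest scale, and mark one unused set containing it as used. The collection of demands under consideration only shrinks, so the scales do not increase. We obtain an obstruction with one demand from each set, contradicting Theorem \ref{thm:obs}.
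\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frac}]
Let the list have $N$ entries, sorted by nonincreasing scale. Let $V$ be the smallest number of entries violated by any solution. We must show that $(V/N)^k\le1-p$.

Take any positive integers $a_1,\dots,a_k$ with sum at most $V$. We define positions $0=t_0<t_1<\dots<t_k$ in the list, and write $D_i$ for the demand at position $t_i$. Given the earlier positions, put $S_i=G(D_1,\dots,D_{i-1})$, and let $t_i$ be the $a_i$th position after $t_{i-1}$ whose demand is violated by $S_i$.

To see that this position exists, note that for $h<i$ the set $S_h$ violates exactly $a_h$ entries with positions in $(t_{h-1},t_h]$. Since $S_h\subseteq S_i$, the set $S_i$ violates at most $a_h$ of these. It therefore violates at least $V-a_1-\dots-a_{i-1}\ge a_i$ entries after position $t_{i-1}$.

The sequence $D_1,\dots,D_k$ is an obstruction, so it is not consistent. There are $\binom Vk$ choices of $(a_1,\dots,a_k)$, and different choices give different sets of positions. Each such set can be drawn in $k!$ orders, and so
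\[
1-p\ge\frac{k!}{N^k}\binom Vk.
\]
Finally, repeating every entry $T$ times multiplies $N$ and $V$ by $T$ and does not change the probability of consistency. Letting $T\to\infty$ gives $1-p\ge(V/N)^k$, as desired.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pq}]
Fix, for each demand in $\D$, a solution that meets it. Having chosen $D_1,\dots,D_t$, where $t\ge0$, let $P_t$ consist of their $t$ fixed solutions together with the solutions $G(\sigma)$, for all subsequences $\sigma$ of $D_1,\dots,D_t$ of length at most $k-1$. If some demand in $\D$ is violated by every member of $P_t$, let $D_{t+1}$ be such a demand of largest scale. Otherwise, stop.

The chosen demands are distinct, and their scales do not increase because $P_t\subseteq P_{t+1}$. By construction, each of their subsequences of length $k$ is an obstruction. By Theorem \ref{thm:obs} and our assumption, the process must stop with $t\le q-1$. Then $P_t$ is the required set.
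\end{proof}

The fraction in Theorem \ref{thm:frac} is best possible, even if the factor $295$ is replaced by any other constant.

\begin{proposition}\label{prop:frac}
Let $k\ge2$, $\lambda\ge1$ and $\delta>0$, and let $\eta\in(0,1)$ be rational. There are an instance on the line and a list of demands such that $k$ independent uniform entries are consistent with probability at least $1-\eta^k$, but no solution $S$ has $c_l(S)\le\lambda B$ for more than a $1-\eta+\delta$ fraction of the entries $(l,B)$.
\end{proposition}

\begin{proof}
Take a ladder with $m\ge k/\delta$, $M>4\lambda$ and $\varepsilon=1$. Let an $\eta$ fraction of the list be divided equally among the $m$ demands $(n_g,4R^g)$ with $g$ odd. Give the remaining entries a budget so large that every solution meets them. With probability $1-\eta^k$, at most $k-1$ of the sampled entries are of the first kind, and then the sample is consistent by the first part of Lemma \ref{lem:ladder}. By the second part, a solution comes within a factor $\lambda$ of at most $k-1$ of the $m$ demands of the first kind. These make up less than a $\delta$ fraction of the list.
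\end{proof}

\section{Choosing a Single Facility in Euclidean Space}\label{sec:euclid}

So far we have been content to lose a constant factor when passing from a few objectives to all of them. For one facility in Euclidean space, we can find the exact worst-case ratio. The only geometric fact we need beyond the triangle inequality is \emph{Ptolemy's inequality}: for any four points,
\begin{equation}\label{eq:ptolemy}
d(Y,Z)\,d(i,j)\le d(i,Y)\,d(j,Z)+d(i,Z)\,d(j,Y).
\end{equation}
It holds in Euclidean spaces of every dimension. More generally it holds in CAT(0) spaces, which include trees and hyperbolic spaces \cite{FLS}.

\begin{theorem}\label{thm:euclid}
Let $k=1$ and suppose that the metric satisfies \eqref{eq:ptolemy}. Then some $A\in\F$ is a $(1+\sqrt2)$-approximation for all symmetric objectives. More generally, for each $\beta\in[1+\sqrt2,3]$, some $A\in\F$ is a $\beta$-approximation for all symmetric objectives and a $\frac1{\beta-2}$-approximation for $c_n$.
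\end{theorem}

This is exactly the trade-off found in \cite{HJA} between $c_n$ and a \emph{single} other centrum objective. The rule that achieves it is simple. Propose the optimum for $c_n$, and if it is not a $\beta$-approximation for some centrum objective, switch to the optimum for that objective. We show that a second switch is never needed.

\begin{proof}
Write $\mu_l(A)=c_l(\{A\})/l$, let $O_l$ minimize it, and put $z_l=\mu_l(O_l)$. Both $\mu_l(A)$ and $z_l$ are nonincreasing in $l$. We may assume $z_n>0$, since otherwise $O_n$ gives every client cost $0$. By the triangle inequality,
\begin{equation}\label{eq:tri}
\mu_l(A)\le\mu_l(A')+d(A,A')\qquad\text{and}\qquad d(A,A')\le\mu_n(A)+\mu_n(A').
\end{equation}
By Lemma \ref{lem:fan}, it suffices to consider centrum objectives. Let $X=O_n$. If $\mu_l(X)\le\beta z_l$ for all $l$, we are done. Otherwise choose an index $p$ with
\begin{equation}\label{eq:bad}
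\mu_p(X)>\beta z_p,
\end{equation}
and let $Y=O_p$. We claim that $Y$ is the required location.

First consider $l\ge p$; this case is the argument of \cite{HJA}. By \eqref{eq:tri} and \eqref{eq:bad},
\[
\beta z_p<z_p+d(X,Y)\le2z_p+z_n.
\]
Therefore $\mu_l(Y)\le z_p<z_n/(\beta-2)\le z_l/(\beta-2)$. Since $1/(\beta-2)\le\beta$, this gives the claimed bounds for all $l\ge p$, including the bound for $c_n$.

Now consider $l<p$, and suppose that $\mu_l(Y)>\beta z_l$. Let $Z=O_l$. By \eqref{eq:tri}, we have $d(Y,Z)>(\beta-1)z_l$. Let $i$ be uniformly random among the $p$ clients farthest from $X$, and let $j$ be an independent uniformly random client. Each of $i$ and $j$ is uniform on a set of at least $p$ clients. So each has expected distance at most $\mu_p(Y)=z_p$ from $Y$, and at most $\mu_p(Z)\le z_l$ from $Z$. Taking expectations in \eqref{eq:ptolemy} and using independence, we get $d(Y,Z)\,\mathbb{E}[d(i,j)]\le2z_pz_l$. Since $(\beta-1)^2\ge2$, it follows that
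\[
\mathbb{E}[d(i,j)]\le\frac{2z_p}{\beta-1}\le(\beta-1)z_p.
\]
But then
\[
\mu_p(X)=\mathbb{E}[d(i,X)]\le\mathbb{E}[d(i,j)]+\mathbb{E}[d(j,X)]\le(\beta-1)z_p+z_n\le\beta z_p,
\]
which contradicts \eqref{eq:bad}.
\end{proof}

The line instance of \cite{HJA} shows that this is tight. For $\beta<3$, place one client at $-1$ and $n-1$ clients at $1$, and let $\F=\{0,\beta-1\}$. The location $\beta-1$ has ratio $\beta$ for $c_1$, and the ratio of the location $0$ for $c_n$ tends to $1/(\beta-2)$ as $n\to\infty$. So the two bounds in the theorem cannot both be lowered, and at $\beta=1+\sqrt2$ they coincide. Some assumption on the metric is necessary, since in general metrics three objectives can force a ratio arbitrarily close to $(3+\sqrt5)/2>1+\sqrt2$ \cite{HJA}.

\section{Conclusion}

We have shown that whenever $k$ facilities cannot approximate all symmetric objectives at once, there are $k$ centrum objectives that are responsible, up to an absolute constant factor. The same argument tells us how large a part of a population can be satisfied when only some groups of $k$ people can agree. For one facility in Euclidean space, the worst-case ratio for all symmetric objectives is $1+\sqrt2$, the same as for two.

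Several questions remain. The best constant in Corollary \ref{cor:all} lies between $(3+\sqrt5)/2$ and $295$, and we do not know whether the factor $3$ that holds for one facility holds for every $k$. We also do not know whether the number of solutions in Theorem \ref{thm:pq} is optimal. Finally, budgets on centrum objectives have an approximate Helly theorem with $k$ demands, while budgets on ordered median objectives do not. It would be interesting to know on which side the $L_p$ norms fall.

\end{document}
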